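# How Much of the Past Must a Scheduler Keep? The Memory Cost of Low Delay in CSMA Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed CSMA reduces queueing delay by letting each link remember its last $T$ states. We determine, up to a factor $n^{o(1)}$, how much memory any carrier sensing scheduler needs in order to keep the long-run mean queue length bounded on every conflict graph with $n$ links. Fix a load $\rho\in(0,1)$ such that $1/\rho$ is not an integer, and let $h=\lfloor 1/\rho\rfloor$. The answer is $n^{1/h}$ bits per link.

The lower bound uses no complexity assumption. It holds even for centralized schedulers with unlimited computation that know all arrival rates and queue lengths, provided that they access the graph only through their memory and $n^{o(1)}$ rounds of carrier sensing per slot. The upper bound is attained by a distributed algorithm in which each link knows $n$, $\rho$ and its own arrival rate. Its long-run mean queue length is at most $8/(1-h\rho)$ at every link, although its transient phase may be very long.

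At any fixed load above one half, we show that $m\ge1$ bits per link and a worst-case mean queue length of at most $q\ge1$ require $mq^2\ge n^{1-o(1)}$ in the same model. At such loads, Markovian CSMA has mean queue length at least $n^{1/2-o(1)}$ on some networks, and delayed CSMA needs an almost linear order $T$ to keep it bounded on all networks.

## 1 Introduction

A wireless scheduling algorithm should support a large set of arrival rates, keep the queues short, and ask little of the links that run it. Max-weight scheduling [1] stabilizes the interior of the capacity region, but it solves a hard global problem in each slot. CSMA algorithms based on Glauber dynamics [2, 3, 4] reach the same throughput by carrier sensing. Their weakness is delay, since the underlying Markov chain can remain near one schedule for a very long time.

Kwak, Lee and Eun [5] proposed to attack this problem with memory. In their delayed CSMA, the schedule in slot $t$ is obtained from the schedule in slot $t-T$, so the network cycles through $T$ slowly changing schedules. They showed that this spreads out the correlations of the service process, and they observed large delay reductions in simulation. Huang and Lin [6] also maintain several schedules, called virtual channels, and obtain near-optimal utility with low delay under congestion control. Yun et al. [7] proved that bounded per-link delay in the steady state is obtained with a number of virtual channels that is logarithmic in the mixing time, and hence at most linear in the network size for bounded fugacities. These results show that memory helps. They leave open whether it is necessary, and how much of it is required.

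The known lower bounds address different questions. Bouman, Borst and van Leeuwaarden [8] bound the delay of particular classes of random access rules. Shah, Tse and Tsitsiklis [9] show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy keeps the queues polynomially bounded at all times on all graphs. Their argument does not exclude an algorithm that learns slowly and then performs well, which is the tradeoff that delayed CSMA makes. Memory has been studied as a resource in load balancing by Gamarnik, Tsitsiklis and Zubeldia [10], and in scheduling with noisy queue observations by Xu and Zhong [11]. In those models there is no unknown interference structure to remember.

In this paper, we find the worst-case memory cost of short queues for schedulers that access the conflict graph through carrier sensing. Suppose that the arrival rates lie in $\rho$ times the capacity region and that $n^{o(1)}$ sensing rounds are allowed per slot. The number of bits per link that is necessary and sufficient for a bounded long-run mean queue length on all $n$-link graphs is a step function of the load:

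| Load | Bits per link |
|---|---|
| $1/2<\rho<1$ | $n^{1+o(1)}$ |
| $1/3<\rho<1/2$ | $n^{1/2+o(1)}$ |
| $1/(h+1)<\rho<1/h$ | $n^{1/h+o(1)}$ |

With polynomially less memory, the mean queue length is polynomially large on some network. In particular, above half load the network must store almost as many bits as its whole adjacency matrix contains. Our main contribution is the lower bound, which applies even to centralized schedulers with unlimited computation and unlimited preparation time. The hard networks are dense and have arrival rates of widely different magnitudes. The matching algorithm is simple and distributed. It assumes that each link knows its own rate, and its guarantee concerns only the long run.

Section 2 defines the model. Section 3 constructs the hard networks. Section 4 proves the lower bound and gives the matching algorithm. Section 5 draws the consequences for high-order Markov chain algorithms, and Section 6 concludes. A geometric lemma is proved in the Appendix.

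## 2 Preliminaries

### 2.1 Network Model

We use the slotted model of [5]. The conflict graph $\mathcal G=(\mathcal N,\mathcal E)$ has link set $\mathcal N=\{1,\dots,n\}$, and $N_v$ is the set of neighbors of link $v$. A feasible schedule is an independent set of $\mathcal G$, which we identify with its indicator vector $\boldsymbol\sigma$.

Arrivals are independent and Bernoulli with rates $\boldsymbol\eta=(\eta_v)$. We write $A_v(t)=\mathbf 1\{U_v(t)\le\eta_v\}$, where the $U_v(t)$ are independent and uniform on $[0,1]$. The queues start empty and obey
$$Q_v(t)=[Q_v(t-1)+A_v(t)-\sigma_v(t)]^+ .$$
The total backlog is $B(t)=\sum_vQ_v(t)$.

### 2.2 Carrier Sensing Schedulers with Memory

A *probe* is one round of carrier sensing. A set $S\subseteq\mathcal N$ of links sends a signal, and every link $v$, including those in $S$, reports whether $N_v\cap S\neq\emptyset$.

**Definition 1.** An *$(m,b)$-scheduler* on $n$ links has a register of $nm$ bits, whose initial content may depend arbitrarily on $\mathcal G$ and $\boldsymbol\eta$. In slot $t$ it does the following, by a rule that does not depend on $\mathcal G$.

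1. It reads $t$, $\boldsymbol\eta$, the vector $Q(t-1)$, the register, and a random tape $\omega$. The tape is independent of $\mathcal G$ and contains the scheduler's coins and all the variables $U_v(\cdot)$.
2. It makes at most $b$ adaptively chosen probes and sees all the reports. The last probe $S$ is the data transmission, and $\boldsymbol\sigma(t)=\{v\in S:N_v\cap S=\emptyset\}$.
3. It rewrites the register.

The rule is defined for all inputs. Its computation and working space within a slot are unlimited.

Thus $m$ is the average number of bits per link carried from one slot to the next. Coordination, global queue information and even future arrivals are free. Any stored information about the graph, such as neighbor lists or tuned parameters, counts toward $m$.

The model also covers control messages that a link decodes when exactly one of its neighbors transmits. For each position in the binary link index, probe separately the transmitters that have a 0 and those that have a 1 there. These $O(\log n)$ probes reveal which links have a unique transmitting neighbor, and which neighbor it is.

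In delayed CSMA of order $T$ [5], a decision schedule is drawn by random contention. A link $v$ in the decision schedule becomes active with probability $\lambda_v/(1+\lambda_v)$ if its neighbors were idle in slot $t-T$, and is inactive otherwise. Every other link repeats its state from slot $t-T$. This is a $(T,3)$-scheduler whenever the fugacities $\lambda_v$ and the access probabilities are functions of the data in step 1. The register holds the last $T$ schedules, and the three probes are the contention, the set $\boldsymbol\sigma(t-T)$, and the transmission.

### 2.3 Capacity Region and Mean Queue Length

The capacity region $\mathbb C$ is the convex hull of the feasible schedules. We say that a scheduler *guarantees $q$ at load $\rho$* if, for every graph on $n$ links and every $\boldsymbol\eta\in\rho\,\mathbb C$,
$$\limsup_{H\to\infty}\frac1{nH}\sum_{t=0}^{H-1}\mathbb E\{B(t)\}\le q. \tag{1}$$
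This criterion ignores the transient phase. Since $\sum_v\eta_v\le n$, Little's law turns a lower bound on the left side of (1) into the same lower bound on the mean packet delay.

## 3 Networks That Force a Scheduler to Remember

### 3.1 Motivation and Our Approach

Consider a network with two kinds of links. The *selectors* have low rates and form many mutually conflicting groups. The *workers* have high rates. Each kind, served alone, needs about a fraction $\rho$ of the slots. If $\rho>1/2$, the two kinds must therefore often be served together.

When a selector group $z$ is active, it blocks all workers outside a set $V_z$. We hide a large schedule inside $V_z$, independently for each $z$, in such a way that finding it takes many probes. The scheduler can stay with one selector group long enough to find the hidden schedule, but then the other selectors build up queues. It can also move quickly between groups, but then it must already have most of the hidden schedules in memory.

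To force almost $n^2$ bits, we need almost $n$ sets $V_z$, each of size almost $n$. They overlap heavily, yet each must carry its own hidden information. The workers must also have no schedule noticeably larger than the hidden ones, since otherwise they could be served alone in a small fraction of the time. Section 3.2 provides such sets. For loads above $1/(h+1)$ we use $h+1$ levels of links, where each level acts as a selector for all the levels before it.

### 3.2 A Set System with No Larger Cliques

**Lemma 1.** *Fix an integer $g\ge2$ and $\xi\in(0,1)$. For every large $K$ there are disjoint sets $X$ and $Z$ of size at most $K$, subsets $V_z\subseteq X$ $(z\in Z)$ of a common size $s$ that cover $X$, and permutations $\pi_z$ of $V_z$ whose cycles all have length $g$, such that $|Z|$ and $s$ are $K^{1-o(1)}$ and the following hold.*

- **(P1)** *Two distinct points on one cycle of $\pi_z$ do not both belong to any $V_{z'}$ with $z'\ne z$.*
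- **(P2)** *If every two points of $Y\subseteq X$ belong to a common $V_z$, then $|Y|\le(1+\xi)s$.*

**Proof:** See Appendix. $\Box$

For $g=2$, property (P1) describes the induced matchings of Ruzsa and Szemerédi [12]. For general $g$ it corresponds to the cluster packing graphs of Assadi, Sundaresan and Yazdanyar [13]. We obtain it from the convexity of spheres, following Behrend [14] and Alon, Moitra and Sudakov [15]. The additional property (P2) comes from the isodiametric inequality. The idea of hiding independent information in induced matchings is due to the streaming literature, in particular Goel, Kapralov and Khanna [16]. Kapralov [17] uses a version indexed by a tree.

### 3.3 The Multi-level Network

Fix integers $h\ge1$ and $P\ge2$ and a set system from Lemma 1. Let $D=|Z|$. Define
$$e_h=0,\qquad e_i=(h-i)(1+e_{i+1})\quad(0\le i<h), \tag{2}$$
and put
$$W=P^{e_0},\qquad R_i=W/P^{e_i},\qquad d_i=P^{1+e_{i+1}}\ \ (i<h).$$

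**Links.** A *word of level* $i\in\{0,\dots,h\}$ is an element of $Z^i\times X^{h-i}$. Its first $i$ coordinates are its *prefix*. A link of level $i$ is a triple $(w,a,r)$, where $w$ is a word of level $i$, $a=(a_{i+1},\dots,a_h)\in\{1,\dots,d_i\}^{h-i}$ is a *label*, and $r\in\{1,\dots,R_i\}$ is a copy number. There are $P^{e_i}$ labels, so each word has $W$ links. The number of links is at most $(h+1)WK^h$.

For $\mathbf z=(z_1,\dots,z_h)\in Z^h$, let
$$\bar V_{\mathbf z}=\prod_{k=1}^h\big(\{z_k\}\cup V_{z_k}\big).$$
Two words are *compatible* if they belong to a common $\bar V_{\mathbf z}$.

**Clusters.** Let $0\le i<j\le h$ and $c=(z_1,\dots,z_j)\in Z^j$. Consider the set of level-$i$ words
$$\mathcal W_i(c)=\{(z_1,\dots,z_i)\}\times V_{z_{i+1}}\times\dots\times V_{z_j}\times X^{h-j}.$$
Apply $\pi_{z_k}$ to coordinate $k$ simultaneously for all $i<k\le j$. The orbits of this map partition $\mathcal W_i(c)$ into sets of size $g$. We call them the *$(i,c)$-clusters*, and say that they have *type* $(i,j)$.

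Two distinct words of such a cluster differ exactly in coordinates $i+1,\dots,j$. By (P1),
$$\text{if both of them belong to }\bar V_{\mathbf z'},\text{ then }c=(z_1',\dots,z_j'). \tag{3}$$
In particular, the two words determine $i$, $j$ and $c$, so they share no other cluster.

**Conflicts.** For each cluster $\tau$ of type $(i,j)$ and each $w\in\tau$, draw a *key* $y(\tau,w)$ uniformly from $\{1,\dots,d_i\}$. All keys are independent. In the graph $\mathcal G_y$, two links $(w,a,r)$ and $(w',a',r')$ conflict exactly when one of the following holds.

- **(E1)** The words $w$ and $w'$ are not compatible.
- **(E2)** $w=w'$ and $a\ne a'$.
- **(E3)** The words $w$ and $w'$ are distinct members of a cluster $\tau$ of some type $(i,j)$, and $(a_j,a'_j)\ne(y(\tau,w),y(\tau,w'))$.

**Rates.** For $\mathbf z\in Z^h$, define a set of links $I_{\mathbf z}$ as follows. For each level $i$ and each level-$i$ word $w\in\bar V_{\mathbf z}$, it contains the $R_i$ links of $w$ with label
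$$a_j=y(\tau_j,w)\qquad(i<j\le h),$$
where $\tau_j$ is the $(i,(z_1,\dots,z_j))$-cluster that contains $w$. We set
$$\boldsymbol\eta_y=\rho D^{-h}\sum_{\mathbf z\in Z^h}\mathbf 1_{I_{\mathbf z}} .$$

Give each level-$i$ link, and each of its packets, the *weight* $1/(R_is^{h-i})$. Then $I_{\mathbf z}$ has weight exactly one at each level. Let $\alpha=(1+\xi)^h$.

**Proposition 1.** *For every choice of keys, the following hold.*

1. *$\boldsymbol\eta_y\in\rho\,\mathbb C$. For each $c\in Z^j$, the level-$j$ links with prefix $c$ receive expected weight $\rho D^{-j}$ per slot.*
2. *A feasible schedule has weight at most $\alpha$ at each level.*
3. *Suppose that a feasible schedule contains a level-$j$ link with prefix $c$. Let $i<j$, and let $f$ be the number of $(i,c)$-clusters in which at least two words have active links. Then the weight of the schedule at level $i$ is at most $\alpha/g+gf/s^{h-i}$.*

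**Proof:** No two links of $I_{\mathbf z}$ satisfy (E1) or (E2). If two of its words share a cluster of type $(i,j)$, then by (3) this is the cluster $\tau_j$ used to label both of them. Their $j$th label coordinates equal the keys, so (E3) does not apply either. Thus $I_{\mathbf z}$ is feasible. Its level-$j$ links all have prefix $(z_1,\dots,z_j)$, and part 1 follows.

In a feasible schedule, call a word active if it has an active link. The active words of level $i$ are pairwise compatible. They therefore have the same prefix, and by (P2) their $k$th coordinates form a set $Y_k$ of size at most $(1+\xi)s$ for each $k>i$. By (E2), each word has at most $R_i$ active links. This proves part 2.

In part 3, compatibility with the level-$j$ link places all active level-$i$ words in
$$\{w\in\mathcal W_i(c):w_k\in Y_k\text{ for all }k>j\}.$$
This set is a union of at most $\alpha s^{h-i}/g$ of the $(i,c)$-clusters. All but $f$ of them have at most one active word, and each of the others has at most $g$. $\Box$

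## 4 Memory and Delay Analysis

### 4.1 Lower Bound

The following is our main result. With $e_0$ as in (2), let $C_h=(1+1/h)e_0$. For example, $C_1=2$ and $C_2=6$.

**Proposition 2.** (Memory–delay tradeoff) *Fix an integer $h\ge1$, a load $\rho$ with $1/(h+1)<\rho\le1$, and $\gamma>0$. Let $n\ge n_0(h,\rho,\gamma)$ and $m,b,q\ge1$. If an $(m,b)$-scheduler on $n$ links guarantees $q$ at load $\rho$, then*
$$m\,(bq)^{C_h}\ \ge\ n^{1/h-\gamma}.$$

We argue by contradiction. For the rest of this subsection, suppose that a scheduler guarantees $q$ although $m(bq)^{C_h}<n^{1/h-\gamma}$. All asymptotic estimates are as $n\to\infty$ and are uniform in $m$, $b$ and $q$.

We first set the parameters. Since $(h+1)\rho>1$, we can choose constants $\xi$, then $g$, and then $\delta\in(0,1)$, such that $\alpha\le2$ and
$$\alpha+h\Big(\frac\alpha g+g\delta\Big)+2h\sqrt{h\delta}<(h+1)\rho. \tag{4}$$
Let
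$$\kappa=\frac{\gamma}{4C_h},\qquad P=\lceil bq\,n^{\kappa}\rceil,\qquad K=\Big\lfloor\Big(\frac{n}{(h+1)W}\Big)^{1/h}\Big\rfloor .$$
For large $n$, our assumption gives $mW^{1+1/h}=mP^{C_h}\le n^{1/h-\gamma/2}$. Hence
$$P\le n,\qquad K\ge \tfrac14\,mWn^{\gamma/2},\qquad WK^h=\Theta(n).$$
Lemma 1 applies, and both $D$ and $s$ equal $Kn^{-o(1)}$. We add isolated links of rate zero to $\mathcal G_y$ so that it has exactly $n$ links, and run the scheduler on $(\mathcal G_y,\boldsymbol\eta_y)$. Probabilities are taken over the keys and the tape, which are independent.

Level $j\ge1$ will be observed in windows of length
$$L_j=D^j\Lambda_j,\qquad\text{where }\Lambda_j=\lceil qn^{\kappa/2}\rceil P^{e_j}.$$
For $0\le i<j\le h$ we have
$$b\Lambda_j/d_i\le2n^{-\kappa/2}, \tag{5}$$
$$D^js^{h-i}\ge K^{h+1}n^{-o(1)}\ge m\,n^{1+\gamma/2-o(1)}, \tag{6}$$
$$q\,n^{1+\kappa/2-o(1)}\le L_jR_js^{h-j}\le n^2 . \tag{7}$$
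Here (5) uses $d_i\ge P^{1+e_j}$, and (7) uses $L_jR_js^{h-j}=\lceil qn^{\kappa/2}\rceil WD^js^{h-j}$.

Say that a cluster is *used* in a window if some schedule $\boldsymbol\sigma(t)$ in that window contains links from two of its words. The next lemma shows that few clusters are used, however long the scheduler has been running. Its first step, a union bound over the state at the start of the window, is the standard device of time–space tradeoffs [18].

**Lemma 2.** *Let $n$ be large, $0\le i<j\le h$ and $t_0\ge0$. The probability that both $B(t_0)\le n^3$ and at least $\delta^2D^js^{h-i}$ clusters of type $(i,j)$ are used in the window $(t_0,t_0+L_j]$ is at most $\delta$.*

**Proof:** Condition on the tape and on all keys of the other types. The keys of type $(i,j)$ remain independent and uniform. Write $d=d_i$ and $M=\lfloor\delta^2D^js^{h-i}/2\rfloor$.

*Step 1: removing the past.* A *snapshot* consists of a register content, a queue vector with total at most $n^3$, and a rate vector with entries in $\rho D^{-h}\{0,\dots,D^h\}$. Since $D^h\le n$, there are at most $2^{n(m+5\log_2n)}$ snapshots. By (6), this is at most $2^{M/2}$.

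For each snapshot, consider running the scheduler on $\mathcal G_y$ through the window, starting from that snapshot and generating arrivals with its rates. If $B(t_0)\le n^3$, the actual run is one of these runs. It therefore suffices to show that the run from any fixed snapshot uses $2M$ or more clusters of type $(i,j)$ with probability at most $2^{-M}$. Such a run is a deterministic adaptive sequence of at most $bL_j$ probes. It depends on the unknown keys only through the reports.

*Step 2: answering probes by guesses.* A *guess* names a cluster of type $(i,j)$, two of its words and two values, and asks whether both values equal the corresponding keys. We *open* a cluster, revealing all its keys, as soon as a guess on it succeeds or at least $d^2/2$ guesses on it have failed. Guesses are made only on unopened clusters.

Consider a probe $S$. All conflicts are known except those of the form (E3) and type $(i,j)$. A link that has a neighbor in $S$ through one of the other conflicts reports "busy". Any remaining link reports "idle", unless it has level $i$ and $S$ contains a level-$i$ link. In this last case, by (E1), it has the same prefix as every level-$i$ link of $S$. The undecided links thus belong to at most $K^{h-i}$ words. Moreover, the report of an undecided link $(w,a,r)$ depends only on $(w,a_j)$.

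For each of these at most $dK^{h-i}$ pairs $(w,a_j)$, go through the links $(w',a',r')\in S$ such that $w'\ne w$ shares a cluster of type $(i,j)$ with $w$. Decide whether (E3) holds, by inspection if the cluster is open and by a guess otherwise. Stop at the first conflict. This determines the report with at most one failed guess. The whole run is therefore simulated with at most
$$F=bL_j\,d\,K^{h-i}$$
failed guesses. By (5),
$$F/d^2\le2n^{-\kappa/2}D^jK^{h-i}=o(M). \tag{8}$$

Every used cluster of type $(i,j)$ gets opened. Indeed, a link that transmits successfully reports "idle". Its scan therefore reaches the link of the other active word in the cluster, and either finds the cluster open or makes a successful guess.

*Step 3: few guesses succeed.* Given the history of the simulation, the keys of an unopened cluster are uniform among the assignments consistent with its failed guesses. Each failed guess excludes a fraction $d^{-2}$ of all assignments, so more than half remain. Hence each guess succeeds with conditional probability at most $2/d^2$.

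By (8), at most $2F/d^2\le M$ clusters are opened by failures. To open $2M$ clusters, the run needs $M$ successes, and the first $M$ successes occur among the first $F+M$ guesses. The probability of this is at most
$$\binom{F+M}{M}\Big(\frac2{d^2}\Big)^M\le\Big(\frac{2e(F+M)}{Md^2}\Big)^M\le2^{-M},$$
by (8) and $d\ge n^\kappa$. The union bound over snapshots gives $2^{-M/2}\le\delta$. $\Box$

**Proof of Proposition 2:** There are finitely many choices of keys, so (1) remains true when the expectation is also taken over them. Consequently there are arbitrarily large $H$ with
$$\sum_{t=0}^{H-1}\mathbb E\{B(t)\}\le2nqH\qquad\text{and}\qquad\mathbb E\{B(H)\}\le2nq .$$
Fix such an $H$. For each $j\ge1$, choose a residue class $\mathcal T_j$ of $\{0,\dots,H-1\}$ modulo $L_j$ such that
$$\sum_{t_0\in\mathcal T_j}\mathbb E\{B(t_0)\}\le2nqH/L_j. \tag{9}$$
The *level-$j$ windows* are the intervals $(t_0,t_0+L_j]$ with $t_0\in\mathcal T_j$. Every slot $t$ with $\max_jL_j\le t\le H$ lies in one window of each level.

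A prefix $c\in Z^j$ is *solved* in a level-$j$ window if, for some $i<j$, at least $\delta s^{h-i}$ of the $(i,c)$-clusters are used in that window. A packet departure from a link of level $j\ge1$ is *special* if the prefix of the link is solved in the current level-$j$ window. All other departures are *ordinary*. We bound the two kinds separately.

*Ordinary departures.* Consider a slot $t$ with $\max_jL_j\le t\le H$ that has an ordinary departure. Let $j$ be the largest level at which one occurs. By Proposition 1, level $j$ has weight at most $\alpha$ in this slot. If $j\ge1$, the prefix of that departure is not solved, so each level $i<j$ has weight at most $\alpha/g+g\delta$. The ordinary departures in the slot thus have total weight at most
$$\alpha+h(\alpha/g+g\delta). \tag{10}$$

*Special departures.* Fix a level-$j$ window $(t_0,t_0+L_j]$. Let $\chi_c$ be the indicator that $B(t_0)\le n^3$ and $c$ is solved. If fewer than $\delta^2D^js^{h-i}$ clusters of type $(i,j)$ are used, then at most $\delta D^j$ prefixes are solved on account of $i$. Lemma 2 therefore gives
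$$\sum_{c\in Z^j}\mathbb E\{\chi_c\}\le2h\delta D^j .$$

Let $A_c$ be the weight that arrives during the window at the level-$j$ links with prefix $c$. Given the keys, $A_c$ is a sum of independent variables in $[0,1]$ with total mean $\rho\Lambda_j$. Hence $\mathbb E\{A_c^2\}\le2\Lambda_j^2$, and the Cauchy–Schwarz inequality yields
$$\mathbb E\Big\{\sum_c\chi_cA_c\Big\}\le\sqrt{2h\delta D^j\cdot2\Lambda_j^2D^j}=2\sqrt{h\delta}\,L_j. \tag{11}$$

The special level-$j$ departures in the window have weight at most
$$\frac{B(t_0)}{R_js^{h-j}}+\sum_c\chi_cA_c .$$
If $B(t_0)\le n^3$, this holds because each such packet was either present at time $t_0$ or arrived during the window. If $B(t_0)>n^3$, then by (7) the first term exceeds $2L_j\ge\alpha L_j$, which bounds all level-$j$ service in the window.

Sum this bound over the at most $H/L_j+1$ windows, and apply (7), (9) and (11). The special level-$j$ departures have expected weight at most
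$$2n^{-\kappa/2+o(1)}H+2\sqrt{h\delta}\,(H+L_j). \tag{12}$$

*Flow balance.* By Proposition 1, the expected weight that arrives in slots $1,\dots,H$ is $(h+1)\rho H$. The expected weight left at time $H$ is at most $2nq$. The weight that departs in the first $\max_jL_j$ slots is also bounded independently of $H$. All the rest is bounded by (10) and (12). Dividing by $H$ and letting $H\to\infty$, we obtain
$$(h+1)\rho\le\alpha+h(\alpha/g+g\delta)+2h\sqrt{h\delta}+2hn^{-\kappa/2+o(1)}.$$
For large $n$ this contradicts (4). $\Box$

### 4.2 A Matching Distributed Algorithm

Suppose now that $\rho<1/h$. A periodic schedule must be long enough to serve its slowest link, and the fast links then have many slots to remember. We therefore divide the links into $h$ classes by rate and give each class every $h$th slot, with its own period. Within a class, the links search for disjoint transmission patterns by redrawing them after a conflict. This search is a form of communication-free learning [19], and the use of a stored list of schedules follows [5, 6].

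Let $\epsilon=(1-h\rho)/4$, and define
$$\mu_v=h\eta_v+\epsilon/n,\qquad r_v=(1+\epsilon)\mu_v,\qquad p_v=(1+3\epsilon)\mu_v .$$
Single links are feasible schedules, so $(1/n,\dots,1/n)\in\mathbb C$. Hence $(\mu_v)\in(1-3\epsilon)\mathbb C$ and $(p_v)\in\mathbb C$.

The *class* of $v$ is the least $i\in\{1,\dots,h\}$ with $\eta_v\ge n^{-i/h}$, or $h$ if there is none. For a link of class $i$,
$$\epsilon n^{-i/h}\le\mu_v\le(h+1)n^{-(i-1)/h}. \tag{13}$$
Class $i$ owns the slots $t\equiv i\pmod h$ and groups them into frames of $T_i$ slots. We set
$$T_i=\lceil c_2n^{i/h}\ln^4n\rceil,\qquad\ell_v=\lceil c_1\ln n/\mu_v\rceil,$$
where $c_1$ and $c_2$ are large constants that depend only on $\epsilon$.

A *pattern* for a link $v$ of class $i$ is a set $F\subseteq\mathbb Z_{T_i}$ of positions in the frame. Its *lag* at position $u$ is
$$\Delta_F(u)=\max_{0\le l\le\ell_v}\big(r_vl-|F\cap(u-l,u]|\big),$$
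where intervals are cyclic. The pattern is *regular* if:

- **(R1)** every interval of length $\ell_v$ contains more than $r_v\ell_v$ and at most $3\mu_v\ell_v$ points of $F$;
- **(R2)** the average of $\Delta_F(u)$ over all positions is at most $1/\epsilon$.

> **Algorithm 1** (at a link $v$ of class $i$)
>
> 1. Draw $F_v$ by including each position independently with probability $p_v$. Repeat until $F_v$ is regular.
> 2. During the next frame, send a sensing signal in each slot whose position is in $F_v$. Transmit in that slot if no neighbor signals. Otherwise record a conflict.
> 3. At the end of the frame, go to step 1 if there was a conflict in it, and to step 2 otherwise.

**Proposition 3.** *Fix an integer $h\ge1$ and $0<\rho<1/h$, and let $n$ be large. Suppose that the links have synchronized slot counters and that each knows $n$, $h$, $\rho$ and its own rate. Algorithm 1 uses two probes per slot and stores $O(n^{1/h}\log^5n)$ bits at each link. For every graph, every $\boldsymbol\eta\in\rho\,\mathbb C$ and every link $v$,*
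$$\limsup_{H\to\infty}\frac1H\sum_{t=0}^{H-1}\mathbb E\{Q_v(t)\}\le\frac8{1-h\rho}.$$

**Proof:** We use Kingman's bound [20]: for a random walk started at zero, with i.i.d. increments of mean $-a<0$ and variance $\varsigma^2$, the expected supremum is at most $\varsigma^2/(2a)$.

*Memory.* By (R1) and (13), a regular pattern has at most $6\mu_vT_i=O(n^{1/h}\log^4n)$ points. Each point, and the slot counter, takes $O(\log n)$ bits.

*A random pattern is regular with probability at least $1-2n^{-2}$.* For large $c_1$, the Chernoff bound shows that a given interval violates (R1) with probability at most $n^{-4}$. There are $T_i\le n^2$ intervals.

For (R2), Kingman's bound gives
$$\mathbb E\{\Delta_F(u)\}\le \frac{p_v}{4\epsilon\mu_v}\le\frac1{2\epsilon}.$$
Let $J=\lfloor T_i/\ell_v\rfloor$. The $J$ variables $\Delta_F(u+k\ell_v)$, $0\le k<J$, are independent and lie in $[0,r_v\ell_v]$. The average in (R2) is the average over $u$ of their sample means. By convexity of the exponential function, it obeys the same moment generating function bound as one sample mean. Hoeffding's inequality [21] then shows that it exceeds $1/(2\epsilon)+1\le1/\epsilon$ with probability at most $\exp(-2J/(r_v\ell_v)^2)$. Here $r_v\ell_v=O(\log n)$, and $J=\Omega(c_2\log^3n)$ by (13). For large $c_2$, this probability is at most $n^{-2}$.

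*The search ends.* Draw $T_i$ independent feasible schedules from a distribution with mean $(p_v)$. For each link $v$ of class $i$, let $F^*_v$ be the set of positions whose schedule contains $v$. Neighbors get disjoint patterns, and all patterns are regular with probability at least $1-2/n$. Fix an outcome in which they are.

From any state at the start of a frame, with probability bounded away from zero, every link that redraws in the next $n$ frames draws $F^*_v$. A conflict is recorded by both links involved, and at least one of them does not yet hold its pattern $F^*_v$. On this event, each frame with a conflict increases the number of links that hold $F^*_v$. A conflict-free state is thus reached within $n$ frames, and it is never left. The time $\tau$ by which all classes have settled therefore has a geometric tail.

*Queue length.* Write $A_v(u,t]$ and $\sigma_v(u,t]$ for sums over the slots in $(u,t]$, and let $r=r_v/h\ge(1+\epsilon)\eta_v$. The queue recursion gives
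$$Q_v(t)\le\max_{0\le u\le t}\big(A_v(u,t]-r(t-u)\big)+\max_{0\le u\le t}\big(r(t-u)-\sigma_v(u,t]\big).$$
By Kingman's bound, the first maximum has mean at most $1/(2\epsilon)$.

Consider the second maximum, and let $F$ be the final pattern of $v$. By (R1), allowing $l>\ell_v$ in the definition of the lag, with $F$ extended periodically, does not change its value. The terms with $u\ge\tau$ are therefore at most one plus the lag at the position of the latest class-$i$ slot. By (R2), this bound has time average at most $1+1/\epsilon$.

The terms with $u<\tau$ are $O(\tau+1)$. They are negative after time $O(\tau+1)$, because the density of $F$ is strictly larger than $r_v$. The constants here may depend on the network, but not on $t$. Since $\mathbb E\{\tau^2\}<\infty$, these terms do not affect the long-run average. The total is at most $1/(2\epsilon)+1+1/\epsilon\le2/\epsilon$. $\Box$

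## 5 Impact on the Order of the Chain

The two bounds together determine the memory exponent.

**Proposition 4.** *Fix $\rho\in(0,1)$ such that $1/\rho$ is not an integer, and let $h=\lfloor1/\rho\rfloor$. Let $b(n)\ge2$ and $q(n)\ge8/(1-h\rho)$ both be $n^{o(1)}$. The least $m$ for which some $(m,b)$-scheduler on $n$ links guarantees $q$ at load $\rho$ is $n^{1/h+o(1)}$.*

**Proof:** We have $1/(h+1)<\rho<1/h$. Apply Proposition 2 with arbitrarily small $\gamma$, and Proposition 3. $\Box$

Now consider delayed CSMA of order $T$, with any rule for its fugacities and access probabilities that uses the data in Definition 1. We may also give each link $n^{o(1)}$ further bits, for counters or for parameters tuned offline to the graph. If the algorithm guarantees $q\ge1$ at a fixed load above $1/2$, then Proposition 2 with $h=1$ gives
$$T\,q^2\ge n^{1-o(1)}.$$
For $T=1$, the worst-case mean queue length is thus at least $n^{1/2-o(1)}$. The same holds for every scheduler that makes $n^{o(1)}$ probes per slot and whose state consists of the queue lengths and the previous schedule. No change of weight function or of the underlying Markov chain can remove this bound.

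Kwak, Lee and Eun observed that a scheduler is free to depend on more than its previous schedule. On general graphs, short queues require such dependence, and above half load they require an order of at least $n^{1-o(1)}$. At lower loads the requirement is smaller, but by Proposition 2 it remains polynomial in $n$ at every fixed positive load.

## 6 Conclusion

We have determined the exponent of the memory that a carrier sensing scheduler needs to keep long-run queues short on all conflict graphs, at every fixed load $\rho\in(0,1)$ whose reciprocal is not an integer. The exponent $1/\lfloor1/\rho\rfloor$ reflects the number of rate scales that can be given separate slots. When a network has one more scale than that, two scales must be served together, and the scheduler has to remember how.

Several questions remain. At $\rho=1/h$ with $h\ge2$, our bounds place the exponent only between $1/h$ and $1/(h-1)$. We do not know whether the powers $C_h$ in the tradeoff are optimal. Finally, the lower bound does not cover geometric networks, or receivers that can measure the number of transmitting neighbors. The memory cost may be much smaller in those settings.

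## Appendix

**Proof of Lemma 1:** We use the isodiametric inequality [22, Section 2.2]: a subset of $\mathbb R^k$ with diameter at most $2r$ has volume at most that of a ball of radius $r$.

Let $\epsilon=\xi/5$ and let the dimension $k$ be large. Constants below depend only on $g$ and $\xi$. Set
$$\theta=\sqrt{\epsilon/(8k)},\qquad\lambda=(6/\theta)^k,\qquad\beta=\ln(1/\epsilon).$$
Let $\mathcal U$ be a $\theta$-net of the unit sphere with $|\mathcal U|\le(3/\theta)^k=2^{-k}\lambda$.

For $r=1,\dots,g$, let $X_r$ be a Poisson process on the ball of radius $r+1$ about the origin. Its intensity is constant and is chosen so that the volume of a ball of radius $r$ carries mean $\lambda$. The processes are independent, and almost surely disjoint. Their union $X$ satisfies $\mathbb E\{|X|\}\le g2^k\lambda$.

*Step 1: sets of small diameter.* We claim that, with probability $1-o(1)$, for each $r$ every subset of $X_r$ of diameter at most $2r$ has at most $(1+\epsilon)\lambda$ points.

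Rescale by $1/r$, so that the process lies in the ball of radius 2 and the diameter bound is 2. A nonempty subset $Y$ of diameter at most 2 is contained in the polytope
$$\Pi=\{x:\ t_u\le\langle x,u\rangle\le t_u+2+\theta^2\ \text{ for all }u\in\mathcal U\},$$
where $t_u$ is $\min_{x\in Y}\langle x,u\rangle$ rounded down to a multiple of $\theta^2$. There are at most $(5/\theta^2)^{|\mathcal U|}=e^{o(\lambda)}$ possible polytopes.

Every unit vector has inner product at least $1-\theta^2/2$ with some $u\in\mathcal U$. Hence
$$\operatorname{diam}\Pi\le\frac{2+\theta^2}{1-\theta^2/2}\le2(1+2\theta^2).$$
By the isodiametric inequality, the number of points in a fixed $\Pi$ is Poisson with mean at most $e^{2k\theta^2}\lambda\le(1+\epsilon/2)\lambda$. It exceeds $(1+\epsilon)\lambda$ with probability $e^{-\Omega(\lambda)}$. A union bound proves the claim.

*Step 2: forming the cycles.* For $z$ in the unit ball, define the shells
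$$S_r(z)=\{x:\ r(1-\beta/k)\le|x-z|\le r\},\qquad r=1,\dots,g.$$
Divide each shell into cells according to the point $u\in\mathcal U$ nearest to the direction $(x-z)/|x-z|$. The number $n_{r,u}$ of points of $X_r$ in cell $u$ of $S_r(z)$ is Poisson. Its mean $\nu_u$ does not depend on $r$, and
$$\sum_u\nu_u=\big(1-(1-\beta/k)^k\big)\lambda\in[(1-\epsilon)\lambda,\lambda].$$

From the cells with index $u$, form $\min_rn_{r,u}$ disjoint $g$-tuples, each with one point from every $X_r$. We have
$$\mathbb E\Big\{\sum_u\big(\nu_u-\min_rn_{r,u}\big)^+\Big\}\le g\sum_u\sqrt{\nu_u}\le g\sqrt{|\mathcal U|\lambda}=o(\lambda).$$
Call $z$ *rich* if it has at least $(1-2\epsilon)\lambda$ tuples. By Markov's inequality, each fixed $z$ is rich with probability $1-o(1)$, uniformly in $z$.

*Step 3: two points of a tuple locate the center.* Let $x\in X_r$ and $x'\in X_{r'}$, with $r<r'$, belong to one tuple of $z$. Write $x=z+pu$ and $x'=z+p'u'$, where $p,p'\ge1/2$ and $u,u'$ are unit vectors with $|u-u'|\le2\theta$. Suppose also that $x\in S_r(z+w)$ and $x'\in S_{r'}(z+w)$ for some vector $w$.

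Two squared radii in the same shell differ by at most $2\beta g^2/k$. Thus
$$\big||w|^2-2p\langle u,w\rangle\big|\le\frac{2\beta g^2}k,\qquad\big||w|^2-2p'\langle u',w\rangle\big|\le\frac{2\beta g^2}k .$$
Dividing by $p$ and $p'$ respectively and subtracting gives
$$|w|^2\Big(\frac1p-\frac1{p'}\Big)\le4\theta|w|+\frac{8\beta g^2}k .$$
Since $1/r-1/r'\ge1/(g(g-1))$, we have $1/p-1/p'\ge1/g^2$ for large $k$. As $\theta=O(k^{-1/2})$, it follows that $|w|\le C/\sqrt k$ for a constant $C$.

*Step 4: choosing the centers.* Let $Z_0$ be a maximal subset of the unit ball with pairwise distances greater than $C/\sqrt k$. Comparing volumes gives $|Z_0|\ge(\sqrt k/C)^k$. By Steps 1 and 2 and Markov's inequality, with positive probability the claim of Step 1 holds, $|X|\le2g2^k\lambda$, and at least half the points of $Z_0$ are rich. Fix such an outcome.

Let $Z$ be the set of rich points of $Z_0$, regarded as disjoint from $X$. For each $z\in Z$, keep exactly $\lceil(1-2\epsilon)\lambda\rceil$ of its tuples. Let $V_z$ be their union and let $\pi_z$ permute each tuple cyclically. Then $s=g\lceil(1-2\epsilon)\lambda\rceil$.

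Since $V_{z'}\cap X_r\subseteq S_r(z')$, Step 3 and the separation of the centers give (P1). If $Y$ is as in (P2), then each $Y\cap X_r$ has diameter at most $2r$. By Step 1,
$$|Y|\le g(1+\epsilon)\lambda\le\frac{1+\epsilon}{1-2\epsilon}\,s\le(1+\xi)s,$$
which is (P2).

Finally, given $K$, take the largest $k$ with $2g2^k\lambda\le K$. The three numbers $K$, $\lambda$ and $(\sqrt k/C)^k$ all have the form $k^{k/2}e^{O(k)}$. Hence $s$ and $|Z|$ are at least $K^{1-o(1)}$. Discard centers if necessary so that $|Z|\le K$, and delete the points of $X$ that lie in no remaining $V_z$. Both operations preserve (P1) and (P2). $\Box$
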